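# Stochastic Spherical-Radial Rules with Few Points and Nearly Minimal Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix $n\ge1$. For every spherically symmetric probability density on $\mathbb R^m$, $m\ge2$, with a finite absolute moment of order $2n+1$, unbiased rules of degree $2n+1$ are constructed with $N=O(m^n)$ points. Their variance is at most $O(1/N)$ times the squared $L^2$ distance from the integrand to the polynomials of degree $2n+1$. Both orders are best possible, and the constants depend only on $n$. In sufficiently high dimension, the factor $O(1/N)$ is reduced to $(1+\delta)/N$ when the density is log-concave or is Student-t with more than $2n+1$ degrees of freedom. The number of points is still $O(m^n)$, with a constant depending on $n$ and $\delta$. No factor below $1/N$ is possible. The rules may have negative coefficients, but the sum of their absolute values is bounded.

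**Key Words:** Monte Carlo, stochastic cubature, spherical-radial rules, variance reduction.

**AMS Subject Classifications:** 65C05, 65D30, 65D32.

## 1 Introduction

Many statistical computations lead, after standardization, to an integral

$$I(f)=\int_{\mathbb R^m}f(x)w(\|x\|)\,dx=\int f\,d\mu,$$

where $\mu$ is a spherically symmetric probability measure and $f$ is close to a polynomial. We fix $n\ge1$ and assume throughout that $m\ge2$ and $\int\|x\|^{2n+1}d\mu<\infty$.

A *stochastic rule* is a sum $A(f)=\sum_ja_jf(x_j)$ with random points and real coefficients that do not depend on $f$. It is *unbiased* if $E\,A(f)=I(f)$ for every integrable $f$. It has *degree* $2n+1$ if it is almost surely exact on the space $\Pi$ of polynomials of degree at most $2n+1$. Its *variance factor* $V(A)$ is the least $V$ such that $\operatorname{Var}A(f)\le V\,I(f^2)$ for all $f\in L^2(\mu)$. An unbiased rule of degree $2n+1$ therefore satisfies

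$$E\,(A(f)-I(f))^2\le V(A)\,\inf_{p\in\Pi}I\big((f-p)^2\big).$$

The value $V=1/N$ corresponds to simple Monte Carlo with $N$ points and with the best polynomial control variate supplied free of charge.

Genz and Monahan (1998), extending work of Siegel and O'Brien (1985), formed products of random radial rules and randomly rotated spherical rules. Their Theorem 2 asserts unbiasedness and degree $2n+1$. It is proved for $n\le2$, rests on a conjecture for larger $n$, and gives no variance bound. We will see that averages of their rules with $N$ points in total have $V$ at least of order $m^n/N$.

General variance bounds are known for rules with at least $D=\dim\Pi$ points, and $D$ has order $m^{2n+1}$. Ermakov and Zolotukhin (1960) obtained $V\le1$ with $D$ points. Migliorati and Nobile (2022) obtained errors of order $N^{-1/2}$ times the best approximation error when $N/\log N$ exceeds a multiple of $D$. Neumayer, Schäfer and Ullrich (2026) found positive exact rules on $O(D\log D)$ random points. Deterministic signed rules need only $O(m^n)$ points (Novak and Ritter, 1999; Dillon, 2025), but those results do not address variance.

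We show that the small point count and the small variance can be had together.

- For every $\mu$ as above and every $N\ge C_nm^n$, there is an unbiased rule of degree $2n+1$ with at most $N$ points and $V\le C_n/N$ (Theorem 1).
- For large $m$, and under a regularity condition on $w$, the factor can be reduced to $(1+\delta)/N$ (Theorem 2). The condition holds uniformly for log-concave weights and for Student-t weights with $\nu>2n+1$, and for these $O(m^n)$ points still suffice (Section 6).

We also prove the conjecture of Genz and Monahan under suitable moment conditions (Proposition 1).

The thinning of sums of signs by BCH codes, and the projection of the resulting points onto the sphere, follow Kuperberg (2006); see also Victoir (2004). To cancel odd polynomials without antipodal pairs, we use the construction of graphs without short odd cycles due to Alon (1994) and Alon and Kahale (1998). The remaining difficulty is to randomize the radii point by point without losing exactness. We do this in Section 5 with a projective change of variables.

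Constants in $O(\cdot)$ depend only on $n$. Constants written $C_\varepsilon$ or $O_\varepsilon(\cdot)$ may also depend on $\varepsilon$.

## 2 Radial Rules

Let $\lambda$ be the distribution of $\|x\|$ under $\mu$. After symmetrization, a radial rule of degree $2n+1$ is a rule for $\int g\,d\lambda$ that is exact for $1,r^2,\dots,r^{2n}$.

The rule of Genz and Monahan integrates the even polynomial of degree at most $2n$ that interpolates $g$ at $0,\rho_1,\dots,\rho_n$. Their conjectured density for the $\rho_j$, taken relative to $\lambda^{\otimes n}$, is proportional to

$$\prod_i\rho_i^2\prod_{j<i}(\rho_i-\rho_j)^2(\rho_i+\rho_j)=\det(\rho_j^{2i})_{i,j=1}^n\,\det(\rho_j^{k-1})_{k,j=1}^n. \tag{1}$$

Suppose that $\lambda$ has a density and a finite moment of order $3n-1$, and that $(1+r)^{n-1}g$ is integrable. We use Andréief's identity,

$$\int\det(\phi_i(\rho_j))\det(\psi_k(\rho_j))\,d\lambda^{\otimes n}=n!\det\Big(\int\phi_i\psi_k\,d\lambda\Big).$$

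It shows that (1) has integral $n!\det\Gamma>0$, where $\Gamma_{ik}=\int r^{2i+k-1}d\lambda$.

By subtracting a constant we may assume $g(0)=0$, so that the interpolant is $\sum_{i=1}^nc_ir^{2i}$. Cramer's rule and Andréief's identity give $Ec_i=\det\Gamma^{(i)}/\det\Gamma$, where $\Gamma^{(i)}$ is $\Gamma$ with row $i$ replaced by $(\int gr^{k-1}d\lambda)_k$. All these integrals converge absolutely. A second use of Cramer's rule gives

$$\sum_i(Ec_i)\Gamma_{ik}=\int gr^{k-1}d\lambda,$$

and the case $k=1$ is unbiasedness.

**Proposition 1** *Suppose that $\lambda$ has a density and a finite moment of order $3n-1$. The interpolatory rule with points drawn from (1) has expected value $\int g\,d\lambda$ whenever $\int(1+r)^{n-1}|g|\,d\lambda<\infty$.*

For variance bounds we need a different radial rule. Winkler (1988) characterized the extreme points of moment sets and gave an integral representation over them. His results imply that, given a Borel probability measure on $[0,\infty)$ and $n$ integrable functions, the measure is the mean of a random probability measure that has at most $n+1$ atoms and gives those functions the same integrals.

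Apply this to $\lambda$ and $r^2,\dots,r^{2n}$. We obtain an unbiased rule $R$ with at most $n+1$ points and nonnegative coefficients, exact for $1,r^2,\dots,r^{2n}$. By Jensen's inequality,

$$E\,R(g)^2\le E\,R(g^2)=\int g^2d\lambda. \tag{2}$$

## 3 Spherical Rules

Let $\sigma$ be the uniform probability measure on the unit sphere $U_M\subset\mathbb R^M$, $M\ge2$. Write $F_k$ for the spherical harmonic component of degree $k$ of $F\in L^2(\sigma)$, and $P_k$ for the corresponding Gegenbauer polynomial with $P_k(1)=1$. If $Q$ is a uniformly distributed orthogonal matrix, Schur orthogonality and the addition theorem give

$$E\,F(Qz)F'(Qz')=\sum_{k\ge0}P_k(z\cdot z')\langle F_k,F'_k\rangle. \tag{3}$$

Petrovic, Bardenet and Desolneux (2025) use such an expansion for random orthonormal bases.

Let $S(F)=\sum_ja_jF(z_j)$ have degree $2n+1$ on $U_M$. The rotated rule $S_Q(F)=\sum_ja_jF(Qz_j)$ is unbiased and has the same degree. Its variance is $\sum_{k\ge1}v_k\|F_k\|^2$, where $v_k=\sum_{i,j}a_ia_jP_k(z_i\cdot z_j)$. Exactness gives $v_k=0$ for $1\le k\le2n+1$, so

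$$\operatorname{Var}S_Q(F)\le v(S)\sum_{k\ge2n+2}\|F_k\|^2,\qquad v(S)=\sup_{k\ge2n+2}v_k. \tag{4}$$

Laplace's formula states that $P_k(t)=E(t+\mathrm i\sqrt{1-t^2}\,\zeta)^k$, where $\zeta$ is a coordinate of a uniform point of $U_{M-1}$. The quantity in parentheses has squared modulus at most $\min(1,t^2+\zeta^2)$, and $E\zeta^{2j}\le((2j-1)/(M-1))^j$. Minkowski's inequality yields

$$|P_k(t)|\le\Big(t^2+\frac{2j-1}{M-1}\Big)^j\qquad(k\ge2j\ge2,\ |t|\le1). \tag{5}$$

For $q$ a power of two, let $\chi(y)=(-1)^{\operatorname{Tr}y}$ on the field $\mathbb F_q$. For $\alpha\in\mathbb F_q^j$ put $\pi_\alpha(y)=\sum_{k=1}^j\alpha_ky^{2k-1}$. We need the BCH bound and the Carlitz–Uchiyama bound (MacWilliams and Sloane, 1977).

- **(F1)** The vectors $(y,y^3,\dots,y^{2j-1})$ belonging to at most $2j$ distinct nonzero elements $y$ are linearly independent over $\mathbb F_2$.
- **(F2)** If $\pi\in\mathbb F_q[y]$ has odd degree $e$, then $|\sum_y\chi(\pi(y))|\le(e-1)\sqrt q$.

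*Blocks.* Given an integer $s\ge1$, let $q_s$ be the least power of two exceeding $sM$. Choose distinct nonzero $y_{il}\in\mathbb F_{q_s}$ and arbitrary signs $\eta_{il}$, for $i\le M$ and $l\le s$. For $\alpha\in\mathbb F_{q_s}^n$ define $X_\alpha\in\mathbb R^M$ by

$$X_{\alpha,i}=s^{-1/2}\sum_{l=1}^s\eta_{il}\,\chi(\pi_\alpha(y_{il})).$$

Let $\xi_s$ have independent coordinates, each equal to $s^{-1/2}$ times a sum of $s$ independent uniform signs. By (F1), the average of $p(X_\alpha)$ over $\alpha$ equals $Ep(\xi_s)$ whenever $\deg p\le2n$.

Let $\xi_\infty$ be a standard Normal vector and put $\gamma=E\|\xi_\infty\|^{2n}=M(M+2)\cdots(M+2n-2)$. An *$s$-block* is the positive rule

$$B_s(F)=\frac1{\gamma q_s^n}\sum_{\alpha:\,X_\alpha\ne0}\|X_\alpha\|^{2n}F(X_\alpha/\|X_\alpha\|).$$

For homogeneous $p$ of degree $2n$ we have $B_s(p)=Ep(\xi_s)/\gamma$. Each coefficient is at most $M^{-n}$, because $\|X_\alpha\|^2\le sM<q_s$. The coordinates of $\xi_s$ have vanishing odd moments, and their even moments are at most the Normal ones. Hence, for every $z\in U_M$,

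$$B_s(1)\le1,\qquad B_s\big(x\mapsto(z\cdot x)^{2n}\big)\le(2n-1)!!\,M^{-n}. \tag{6}$$

*Extrapolation.* Write $\log\cosh t=\sum_{k\ge1}b_kt^{2k}$, with $b_1=1/2$. Near $t=0$,

$$E\,e^{t\cdot\xi_s}=\exp\Big(\sum_{k\ge1}b_ks^{1-k}\sum_it_i^{2k}\Big).$$

Every moment of $\xi_s$ of order $2n$ is thus a polynomial in $1/s$ of degree at most $n-1$, whose value at zero is the moment of $\xi_\infty$.

Let $L\ge2^{n-1}$ be a power of two, and put

$$\mathcal S=\{2^i:0\le i\le n-2\}\cup\{L\},\qquad e_s=\prod_{s'\in\mathcal S\setminus\{s\}}\frac s{s-s'}.$$

The $e_s$ are the Lagrange coefficients for extrapolation to $1/s=0$. They satisfy $e_L=1+O(1/L)$, and $e_s=O(1/L)$ for $s<L$. For every choice of signs, $\sum_{s\in\mathcal S}e_sB_s$ is exact for homogeneous polynomials of degree $2n$. Multiplying by powers of $\|z\|^2$, we see that it is exact on $U_M$ for all even polynomials of degree at most $2n$.

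Now split each coefficient equally between its point and the antipode. The resulting rule $S$ has degree $2n+1$. Inequality (5) with $j=n$, together with (6), gives $\sum_{i,j}|a_ia_jP_k(z_i\cdot z_j)|=O(M^{-n})$ for all $k\ge2n$. This proves the first of our two spherical results.

**Proposition 2** *For $M\ge2$ and $L$ as above, there is a rule $S$ of degree $2n+1$ on $U_M$ with at most $2n(2LM)^n$ points and*

$$\sum|a_j|\le1+O(1/L),\qquad\sum a_j^2=O(M^{-n}),\qquad v(S)=O(M^{-n}).$$

*Replacing antipodal pairs.* An antipodal pair wastes one evaluation on an even integrand. To avoid this loss we find, for $0<\varepsilon<1$, a finite $\mathbb F_2$-vector space $H$ and a random character $\omega:H\to\{\pm1\}$ with two properties:

1. No product of an odd number, at most $2n+1$, of possible values of $\omega$ is the trivial character. Repetitions are allowed.
2. The function $\tau(h)=E\omega(h)$ satisfies $\sum_{h\in H}\tau(h)^{2n+2}\le1+\varepsilon$.

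Following Alon and Kahale, take $H=\mathbb F_q^{2n+1}$ and $Y_\pm=\{y:\chi(y^{4n+3})=\pm1\}$. Put $\omega(h)=\chi(\pi_h(y_+))\chi(\pi_h(y_-))$, with $y_\pm$ independent and uniform in $Y_\pm$.

A product as in property 1 involves at most $4n+2$ field elements. Some element of $Y_-$, necessarily nonzero, occurs an odd number of times. By (F1) the product is nontrivial.

The indicator of $Y_\pm$ is $(1\pm\chi(y^{4n+3}))/2$. So (F2) gives $|Y_\pm|=q/2+O(\sqrt q)$ and, for $h\ne0$, $\sum_{y\in Y_\pm}\chi(\pi_h(y))=O(\sqrt q)$. Thus $\tau(h)=O(1/q)$ for $h\neq0$, and the sum in property 2 is $1+O(1/q)$. A large $q$ gives both properties.

*A nearly optimal spherical rule.* Fix $H$ and $L$, and let $M\to\infty$ through numbers $2^r-1$, so that $q_s=s(M+1)$. Take $K_L=L$ copies of the $L$-block, and $K_s=(L/s)^n$ copies of the $s$-block for each other $s\in\mathcal S$. Give each copy independent uniform signs $\eta_{il}$ and independent characters $\omega_1,\dots,\omega_M$ distributed as $\omega$.

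Replace each $X_\alpha$ by the *cluster* of vectors

$$X_{\alpha,h}=(\omega_i(h)X_{\alpha,i})_{i\le M},\qquad h\in H,$$

which share its coefficient equally. Let $T$ be the sum of these modified blocks, each multiplied by $e_s/K_s$.

For fixed $h$ only the signs of a block have changed, so $T$ is exact for even polynomials of degree at most $2n$. By property 1, each cluster cancels every monomial of odd degree at most $2n+1$. Thus $T$ has degree $2n+1$, and its coefficients satisfy $\sum|a_j|\le1+O(1/L)$. With $N_*=|H|L^n(M+1)^n$, the $L$-blocks supply $LN_*$ vectors and each other $s$ supplies $N_*$. The total is $N_T=(L+n-1)N_*$.

The inner product of two of these vectors is a sum of $M$ independent terms bounded in absolute value by $L$. Its mean is zero if they come from different copies. Within one copy,

$$E\,X_{\alpha,h}\cdot X_{\alpha',h'}=\frac{\tau(h+h')}s\sum_{i,l}\chi(\pi_{\alpha+\alpha'}(y_{il})).$$

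This equals $M\tau(h+h')$ if $\alpha=\alpha'$. Otherwise it is $O(\sqrt M)$ by (F2), because the $y_{il}$ omit only $s$ field elements.

By the inequality of Hoeffding (1963), a deviation from the mean exceeding $\sqrt M\log M$ has probability at most $2\exp(-(\log M)^2/(2L^2))$. There are only polynomially many pairs. For large $M$ we can therefore fix a realization in which no such deviation occurs.

In this realization every squared length is $(1+o(1))M$, so

$$\sum a_j^2=\frac{1+o(1)}{N_*}\Big(\frac{e_L^2}L+\sum_{s<L}e_s^2\Big)=\frac{1+O(1/L)+o(1)}{N_T}.$$

The normalized inner products are $\tau(h+h')+o(1)$ within a cluster and $O(M^{-1/2}\log M)$ between clusters. Coefficients within a cluster are equal. Inequality (5) with $j=n+1$ and property 2 now give

$$v(T)\le(1+\varepsilon+o(1))\sum a_j^2+O\big(M^{-n-1}(\log M)^{2n+2}\big).$$

The last term is $o(1/N_T)$. We choose $L$ large, then $M$ large, and rename $\varepsilon$ and $M$.

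**Proposition 3** *For every $\varepsilon>0$ there are arbitrarily large $d$ for which $U_d$ has a rule $T$ of degree $2n+1$ with $N_T\le C_\varepsilon d^n$ points, $\sum|a_j|\le1+\varepsilon$ and $v(T)\le(1+\varepsilon)/N_T$.*

## 4 Spherical-Radial Rules for General Weights

We first determine what is possible. Suppose that $\mu$ has a density and that $A$ is unbiased of degree $2n+1$.

If $A$ had fewer than $\binom{m+n}n$ points, a nonzero polynomial of degree at most $n$ would vanish at all of them, and its square would be integrated incorrectly. This argument is classical (Stroud, 1971).

Next suppose that the points of $A$ always have at most $k$ different norms. We use a standard random sign argument; compare Mathé (1995). Divide $\mathbb R^m$ into $t$ spherical shells $\Omega_i$ of equal probability, and let $f=\sum_i\pm1_{\Omega_i}$. The average of $A(f)^2$ over all signs is $\sum_iA(1_{\Omega_i})^2$. This is at least $1/k$, since the numbers $A(1_{\Omega_i})$ sum to one and at most $k$ are nonzero. The average of $I(f)^2$ is $1/t$, and $I(f^2)=1$. Letting $t\to\infty$ gives $V(A)\ge1/k$.

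**Proposition 4** *If $\mu$ has a density, an unbiased rule of degree $2n+1$ with at most $N$ points satisfies $N\ge\binom{m+n}n$ and $V\ge1/N$. If it uses at most $k$ different radii, then $V\ge1/k$.*

A product rule of Genz and Monahan uses only $n+1$ radii, whatever its spherical factor. This gives the lower bound of order $m^n/N$ mentioned in the Introduction.

We therefore attach a separate radial rule to every direction. Take $S$ from Proposition 2 with $M=m$ and $L=2^{n-1}$. Let the $R_j$ be independent copies of $R$, independent of $Q$. With $f_e(x)=(f(x)+f(-x))/2$, define

$$A_0(f)=\sum_ja_jR_j\big(r\mapsto f_e(rQz_j)\big).$$

This rule has $O(m^n)$ points, and the absolute values of its coefficients have sum $O(1)$.

Put $F(z)=\int f_e(rz)\,d\lambda(r)$. Given $Q$, the mean of $A_0(f)$ is $S_Q(F)$, so $A_0$ is unbiased. Absolute integrability follows from the same calculation with $|a_j|$ and $|f|$. If $f\in\Pi$, each $R_j$ is exact and $F$ is a polynomial of degree at most $2n$, so $A_0(f)=I(f)$.

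By independence and (2), the expected conditional variance given $Q$ is at most $I(f^2)\sum a_j^2$. By (4), the variance of the conditional mean is at most $v(S)I(f^2)$. Hence $V(A_0)=O(m^{-n})$. We finish by averaging as many independent copies of $A_0$ as $N$ points allow. The construction does not need $\mu$ to have a density.

**Theorem 1** *For each $n\ge1$ there is a constant $C_n$ with the following property. Let $m\ge2$, and let $\mu$ be a spherically symmetric probability measure on $\mathbb R^m$ with $\int\|x\|^{2n+1}d\mu<\infty$. For every $N\ge C_nm^n$ there is an unbiased rule $A$ of degree $2n+1$ with at most $N$ points and*

$$\sum|a_j|\le C_n,\qquad V(A)\le C_n/N.$$

## 5 Spherical-Radial Rules with Nearly Minimal Variance

The rule $A_0$ places several points on each line, which can cost a constant factor in the variance. We remove this loss first for measures on thin shells, and then assemble $\mu$ from shells. Fix $0<\varepsilon<1/10$.

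Let $S$ be the rule of Proposition 2 on $U_m$, with $L$ chosen so that $\sum|a_j|\le1+\varepsilon$. It has $J_0\le C_\varepsilon m^n$ points $z_j$. Let $T$ be the rule of Proposition 3 on $U_d$. The dimension $d\ge3$ will depend only on $n$ and $\varepsilon$, and we assume $m\ge2^dd^{n+1}$.

*A family of orthogonal matrices.* We use the classical Clifford matrices $E_1,\dots,E_d$ of order $2^d$. The matrix $E_i$ is the tensor product of $i-1$ factors $\operatorname{diag}(1,-1)$, one factor $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and $d-i$ identity matrices of order two. These matrices are symmetric, they anticommute, and each squares to the identity.

For $u\in U_d$, let $W(u)$ be the $m\times m$ block diagonal matrix with $\lfloor m/2^d\rfloor$ blocks $\sum u_iE_i$, followed by an identity block. Then $W(u)$ is orthogonal and depends affinely on $u$. If $y\in U_m$ and $y''$ is its part in the identity block, then

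$$W(u)y\cdot W(u')y=(u\cdot u')(1-\|y''\|^2)+\|y''\|^2. \tag{7}$$

*The shell rule.* For $0<c\le\varepsilon$ put $\beta(u)=1+cu_1$ and $Z=\int\beta^{2n+1}d\sigma$. Jensen's inequality gives $Z\ge1$. Define functions $F_u$ on $U_m$ and a spherically symmetric probability measure $\mu_c$ by

$$F_u(z)=\frac{\beta(u)^{2n+1}}Z\,f\Big(\frac z{\beta(u)}\Big),\qquad\int f\,d\mu_c=\int_{U_d}\int_{U_m}F_u(z)\,d\sigma(z)\,d\sigma(u).$$

Then

$$\mathcal E:=\int\|F_u\|^2d\sigma(u)\le(1+\varepsilon)^{2n+1}\int f^2d\mu_c. \tag{8}$$

Put $J=J_0/\varepsilon$. Let $T_j$ be the average of $\lceil J|a_j|\rceil$ randomly rotated copies of $T$, and let $Q,Q'$ be uniform orthogonal matrices of order $m$. All these rotations are independent. Define

$$A_c(f)=\sum_ja_jT_j\big(u\mapsto F_u(QW(u)Q'z_j)\big).$$

This rule has at most $N'=(1+2\varepsilon)JN_T$ points. The absolute values of its coefficients sum to at most $(1+\varepsilon)^{2n+3}$.

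Given $Q$ and $Q'$, its mean is $S_{Q'}(G_Q)$, where

$$G_Q(y)=\int F_u(QW(u)y)\,d\sigma(u).$$

Since $QW(u)$ is orthogonal, $\int G_Q\,d\sigma=\int f\,d\mu_c$ for every $Q$. So $A_c$ is unbiased for $\mu_c$, with absolute integrability as before.

If $f$ is a homogeneous polynomial of degree $k\le2n+1$, then

$$F_u(QW(u)y)=Z^{-1}\beta(u)^{2n+1-k}f(QW(u)y).$$

This is a polynomial of degree at most $2n+1$ in $u$, and also in $y$. Both the $T_j$ and $S_{Q'}$ are therefore exact, and $A_c$ has degree $2n+1$. This is why we divide by $\beta$: the radius varies with $u$, yet the degree does not rise.

*Variance of the shell rule.* By independence of the $T_j$ and Proposition 3, the expected conditional variance given $Q,Q'$ is at most

$$\sum_j\frac{a_j^2}{\lceil J|a_j|\rceil}\,\frac{1+\varepsilon}{N_T}\,\mathcal E\le\frac{(1+\varepsilon)^2}{JN_T}\,\mathcal E. \tag{9}$$

The mean of $S_{Q'}(G_Q)$ given $Q$ is constant. By (4), its variance is therefore at most $v(S)\sum_{k\ge2n+2}E\|G_{Q,k}\|^2$. Harmonic projections commute with orthogonal maps, so (3) gives

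$$E\|G_{Q,k}\|^2=\iiint\langle F_{u,k},F_{u',k}\rangle\,P_k\big(W(u)y\cdot W(u')y\big)\,d\sigma(y)\,d\sigma(u)\,d\sigma(u').$$

By (5) and (7), uniformly for $k\ge2n+2$, the Gegenbauer factor has absolute value

$$O\big((u\cdot u')^{2n+2}+\|y''\|^2+m^{-n-1}\big).$$

The integral of this bound over $y$ and over either one of $u,u'$ is $O(d^{-n-1}+2^d/m)=O(d^{-n-1})$. Moreover,

$$\sum_k|\langle F_{u,k},F_{u',k}\rangle|\le\tfrac12\big(\|F_u\|^2+\|F_{u'}\|^2\big).$$

The conditional mean consequently has variance $O(m^{-n}d^{-n-1})\,\mathcal E$.

Since $JN_T\le C_\varepsilon m^nd^n$, we can now fix $d=d(n,\varepsilon)$ so that this variance is at most $\varepsilon\mathcal E/(JN_T)$. Together with (8) and (9), this gives, uniformly in $c$,

$$V(A_c)\le\frac{1+O(\varepsilon)}{N'},\qquad N'\le C_\varepsilon m^n. \tag{10}$$

Scaling the points gives a rule with the same properties for every dilate of $\mu_c$.

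*Assembling the weight.* Let $p$ be the density of $\log\|x\|$ under $\mu$. We call $\mu$ *$(K,\varepsilon)$-regular* if $p$ dominates a nonnegative step function of integral at least $1-\varepsilon$ that has at most $K$ steps, each on an interval of length at most one. Assume that $\mu$ is $(K,\varepsilon)$-regular.

Under $\mu_c$, the density of $\log\|x\|$ is

$$\varphi_c(t)=(cZ)^{-1}e^{-(2n+2)t}\,\psi\big((e^{-t}-1)/c\big),$$

where $\psi$ is the bounded unimodal density of $u_1$. Thus $\varphi_c$ is supported in $[-2c,2c]$ and has total variation at most $B/c$, with $B=B(n,\varepsilon)\ge1$. For $\Delta=\varepsilon c/B$, comparison of a Riemann sum with its integral gives

$$\Delta\sum_{i\in\mathbb Z}\varphi_c(t-i\Delta)\le1+\varepsilon\qquad\text{for all }t.$$

For a step on an interval of length $\ell$, take $c=\varepsilon\ell$. Keep the indices $i$ for which $[i\Delta-2c,i\Delta+2c]$ lies in the interval. There are $O_\varepsilon(1)$ of them, and their number times $\Delta$ is at least $\ell-4c-\Delta\ge(1-5\varepsilon)\ell$. The step therefore dominates a positive combination of $O_\varepsilon(1)$ translates of $\varphi_c$ that carries a fraction at least $1-6\varepsilon$ of its mass.

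Translates of $\varphi_c$ correspond to dilates of $\mu_c$. Summing over the steps, and reducing the coefficients if necessary, we obtain

$$\mu=\sum_b\theta_b\mu^{(b)}+7\varepsilon\kappa,\qquad\theta_b>0,\quad\sum_b\theta_b=1-7\varepsilon.$$

Here the $\mu^{(b)}$ are $O_\varepsilon(K)$ dilated shell measures. The remainder $\kappa$ is a spherically symmetric probability measure. It has the required moment because $7\varepsilon\kappa\le\mu$.

Let $N\ge m^n/\varepsilon$. For $\mu^{(b)}$ use the average of $\lceil\theta_bN/N'\rceil$ copies of its shell rule. For $\kappa$ use Theorem 1 with $\lceil7C_n\varepsilon N\rceil$ points. Take all these rules independent, and combine them with coefficients $\theta_b$ and $7\varepsilon$. The resulting rule $A$ is unbiased for $\mu$, has degree $2n+1$, and satisfies $\sum|a_j|\le1+O(\varepsilon)$. By (10),

$$\operatorname{Var}A(f)\le\frac{1+O(\varepsilon)}N\Big(\sum_b\theta_b\int f^2d\mu^{(b)}+7\varepsilon\int f^2d\kappa\Big)=\frac{1+O(\varepsilon)}N\,I(f^2).$$

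The number of points is at most $N+O(\varepsilon N)+O_\varepsilon(Km^n)$. This is $(1+O(\varepsilon))N$ once $N\ge C_\varepsilon Km^n$. It remains to reduce $N$ by a factor $1+O(\varepsilon)$ and to choose $\varepsilon$ small in terms of $n$ and $\delta$.

**Theorem 2** *For every $n\ge1$ and $\delta>0$ there are $\varepsilon>0$ and $C$, depending only on $n$ and $\delta$, with the following property. Let $m\ge C$, and let $\mu$ have a spherically symmetric density on $\mathbb R^m$. Suppose that $\mu$ is $(K,\varepsilon)$-regular and that $\int\|x\|^{2n+1}d\mu<\infty$. For every $N\ge CKm^n$ there is an unbiased rule $A$ of degree $2n+1$ with at most $N$ points and*

$$\sum|a_j|\le1+\delta,\qquad V(A)\le\frac{1+\delta}N.$$

## 6 Examples

For the usual weights, $K$ can be bounded in terms of $\varepsilon$ alone. Suppose that $p$ is log-concave and $\sup p\ge1/4$, and let $\Phi$ be its distribution function. The function $\iota=p\circ\Phi^{-1}$ is positive and concave on $(0,1)$, since its derivative is $(p'/p)\circ\Phi^{-1}$ almost everywhere (see Bobkov, 1996). In particular,

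$$\iota(a)\ge\min(a,1-a)\,\sup p. \tag{11}$$

On $[i/k,(i+1)/k]$, with $1\le i\le k-2$, concavity also gives

$$\frac{\min\iota}{\max\iota}\ge\min\Big(\frac i{i+1},\frac{k-i-1}{k-i}\Big)\ge1-\frac1{i+1}-\frac1{k-i}.$$

Replace $p$ by its minimum on each corresponding interval between quantiles, and by zero elsewhere. The resulting step function has integral at least $1-2(1+\log k)/k$. By (11), each interval has length at most $4$. So $\mu$ is $(4k,\varepsilon)$-regular whenever $2(1+\log k)/k\le\varepsilon$.

As a first example, let $w(\|x\|)$ be any log-concave density. This covers the Normal weight and the uniform weight on a ball, and all moments are finite. The function $w$ is log-concave and nonincreasing, so $p(t)\propto e^{mt}w(e^t)$ is log-concave. The density $\varrho(r)\propto r^{m-1}w(r)$ of $\|x\|$ is log-concave too. If $r_0$ is its median, then $\sup\varrho\ge1/(2r_0)$, and (11) applied to $\varrho$ gives

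$$p(\log r_0)=r_0\varrho(r_0)\ge1/4.$$

As a second example, take the Student-t weight with $\nu>2n+1$ degrees of freedom. The required moment is finite, and $p(t)\propto e^{mt}(1+e^{2t}/\nu)^{-(m+\nu)/2}$ is log-concave. Up to an additive constant, $\log\|x\|$ is distributed as $\frac12(\log\chi_m^2-\log\chi_\nu^2)$, with independent Chi-square variables. For $a\ge2$,

$$\operatorname{Var}\log\chi_a^2=\sum_{j\ge0}(a/2+j)^{-2}\le\pi^2/6.$$

Hence $\log\|x\|$ has variance less than one. A density bounded by $P$ has variance at least $1/(12P^2)$, so $\sup p>1/4$.

Theorem 2 therefore applies to both families with $K$ depending only on $n$ and $\delta$.

**Corollary 1** *For every $n\ge1$ and $\delta>0$ there is a constant $C=C(n,\delta)$ with the following property. Let $m\ge C$ and $N\ge Cm^n$. Every spherically symmetric log-concave density on $\mathbb R^m$, and every standard Student-t density with $\nu>2n+1$, has an unbiased rule of degree $2n+1$ with at most $N$ points, $\sum|a_j|\le1+\delta$, and*

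$$\frac1N\le V(A)\le\frac{1+\delta}N.$$

## 7 Concluding Remarks

Exactness of degree $2n+1$ alone requires order $m^n$ points. For every spherically symmetric weight with the necessary moment, the same order of points also gives unbiasedness and a variance factor of the optimal order $1/N$. For log-concave and Student-t weights in high dimension, the factor comes arbitrarily close to the lower bound $1/N$, and the negative coefficients have total size at most $\delta/2$.

These are existence results. The constants in Theorem 2, particularly the lower limit on $m$, are very large, and no claim is made about efficiency in small dimensions. We have not determined whether negative coefficients can be avoided, or whether the dependence on $K$ in Theorem 2 can be removed.
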